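\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\var}{\mathcal{V}ar}
\newcommand{\Deps}{\Delta_{\varepsilon}}
\newcommand{\rw}{\rightarrow}
\newcommand{\arw}{\dashrightarrow_{\R}}
\newcommand{\trw}{\rightarrow^{\lambda}_{\R}}
\newcommand{\inn}{\rightarrow^{*}_{>\lambda}}
\newcommand{\dir}{\Rightarrow}
\newcommand{\val}[1]{\overline{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\title{A Short Correctness Proof for Exact Tree Automata Completion
  with $\varepsilon$-transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Boyer and Genet designed an exact tree automata completion whose
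  $\varepsilon$-transitions record rewriting. It starts from a deterministic
  automaton with no $\varepsilon$-transition and at most one transition into
  each state, so that a state has at most one canonical term. Their correctness
  theorem says that, for each $\varepsilon$-transition $q' \rw q$, the canonical
  term of $q$ rewrites to that of $q'$ by steps below the top position followed
  by one step at the top.

  We give a short proof of this theorem under the same assumptions, for
  arbitrary rewriting systems and at every stage of the completion. Once states
  are replaced by their canonical terms, a run of the automaton, read backwards,
  is the required rewriting sequence. No induction over the normalization
  procedure is needed.

  We also show that the converse, which they state as a completeness theorem, is
  false, even for linear systems. For left-linear systems on which completion
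  terminates, we prove that it holds up to rewriting below the top, that it
  holds as stated if right-hand sides are ground, and that the missing
  transitions can be computed.
\end{abstract}

\section{Introduction}

Our objective is a simple proof of the theorem that allows a completed tree
automaton to be read as a transition system. Tree Automata
Completion~\cite{Genet98,FGV04} adds transitions to an automaton until it
recognizes all the terms reachable by a Term Rewriting System (TRS). To verify
temporal properties, one also needs to know in which order these terms are
reached. Boyer and Genet~\cite{BG10} store this order in the
$\varepsilon$-transitions. Their completion is exact, and starts from a
deterministic automaton with no $\varepsilon$-transition and at most one
transition into each state. Their main result, the correctness theorem, says
that every $\varepsilon$-transition stands for a real rewriting sequence, whose
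last step is its only step at the top position.

The proof sketched in~\cite{BG10} maintains an invariant on all the terms
recognized in all the states. It uses an induction on completion steps, a second
induction on the normalization of new transitions, and a third one on the depth
of recognized terms. A further argument then locates the top step. The precision
theorem of Genet and Rusu~\cite{GR10}, recalled in~\cite[Theorem~3]{Genet14},
maintains a more general invariant of the same kind, called coherence, for
left-linear TRSs. It allows approximation equations, but it only asserts
reachability and does not locate the top step.

We fix the resulting automaton once and for all, and regard each state as a name
for its canonical term. A normalized transition then becomes an equality, and an
$\varepsilon$-transition becomes a rewriting sequence in the opposite direction.
Thus the run that causes an $\varepsilon$-transition to be added is itself the
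witness of its correctness. The ingredients are classical. Constants serve as
names for terms in abstract congruence and rewrite
closures~\cite{BTV03,Tiwari01}. Induction on the order in which transitions are
added is usual for saturation procedures such as~\cite{BEM97}. Boyer and Genet
themselves substitute canonical terms for the variables of a rule at the end of
their proof. The simplification comes from making this substitution all along
the run, which removes the need for their invariant.

Section~\ref{sec:correct} contains the whole proof, which relies on no earlier
result about completion. Section~\ref{sec:complete} deals with the converse,
Theorem~2 of~\cite{BG10}. We refute it with a TRS of two linear rules, and prove
corrected versions for left-linear TRSs on which completion terminates.
Section~\ref{sec:kripke} draws the consequences for Kripke structures.

\section{Preliminaries}

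We use the standard notions of rewriting~\cite{BN98} and tree
automata~\cite{TATA}, with notations close to those of~\cite{BG10}. Terms are
built over a finite signature $\F$. We write $\var(t)$ for the set of variables
of $t$, $\lambda$ for the top position, $t|_p$ for the subterm at position $p$,
and $t[u]_p$ for the result of replacing this subterm by $u$. A TRS $\R$ is a
finite set of rules $l \rw r$, where $l$ is not a variable and
$\var(r) \subseteq \var(l)$. It is \emph{left-linear} if no left-hand side
repeats a variable. We write $\trw$ for one rewriting step at the top, and
$\inn$ for a possibly empty sequence of $\R$-steps, none of which is at the top.

\begin{definition}[$\arw$]
  We write $u \arw v$ if $u \inn w \trw v$ for some term $w$.
\end{definition}

A \emph{tree automaton} $A = \langle \F, Q, Q_F, \Delta \cup \Deps\rangle$ has a
finite set $Q$ of states, which are new constants, and final states
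$Q_F \subseteq Q$. The set $\Delta$ contains the \emph{normalized transitions}
$f(q_1,\dots,q_n) \rw q$, and $\Deps$ contains the
\emph{$\varepsilon$-transitions} $q' \rw q$. A \emph{configuration} is a ground
term over $\F \cup Q$, and the words ``ground term'' are from now on reserved
for terms without states. Configurations are rewritten by $\rw_A$, which uses all
the transitions, and by $\rw_\Delta$, which uses only the normalized ones. A
sequence of such steps is a \emph{run}.

\begin{definition}[Canonical term, direct run]
  A ground term $t$ is a \emph{canonical term} of $q$ if $t \rw^*_\Delta q$. A
  run from a configuration $c$ to a state $q$ is \emph{direct} if it has the form
  \[ c \rw^*_A f(q_1,\dots,q_n) \rw_\Delta q . \]
  We write $c \dir q$ if there is such a run.
\end{definition}

A step at the top produces a state, and a state can only be rewritten to a
state. Hence, in a direct run, every step but the last is below the top.

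\section{The Completion with $\varepsilon$-transitions and its Correctness}
\label{sec:correct}

We first recall the algorithm of~\cite{BG10}. As in that paper, the initial
automaton has no $\varepsilon$-transition and satisfies two properties.

\begin{property}\label{prop:det}
  Distinct transitions of $\Delta$ have distinct left-hand sides.
\end{property}

\begin{property}\label{prop:unique}
  Distinct transitions of $\Delta$ have distinct right-hand sides.
\end{property}

A \emph{critical pair} is a triple $(l \rw r, \sigma, q)$, where
$l \rw r \in \R$, $\sigma : \var(l) \rw Q$ and $l\sigma \dir q$. It is
\emph{solved} if, for some state $q'$,
\[ r\sigma \rw^*_\Delta q' \qquad\text{and}\qquad q' \rw q \in \Deps . \]
To solve it, completion \emph{normalizes} $r\sigma$. As long as this
configuration is not a state, a subterm $f(q_1,\dots,q_n)$ is rewritten by
$\Delta$. If $\Delta$ has no transition for this subterm, one leading to a new
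state is added first. The state $q'$ obtained at the end gives the
$\varepsilon$-transition $q' \rw q$, which is added to $\Deps$.\footnote{The
  recursive normalization of~\cite{BG10} selects the subterms in a particular
  order, which is irrelevant here. If $r\sigma$ already reduces to a state by
  zero or more steps of $\Delta$, then $q'$ is that state, as
  in~\cite[Example~2]{BG10} and~\cite[Definition~5]{Genet14}.}
A normalized transition is only added with an unused left-hand side and a new
right-hand side, so both properties are preserved. No transition is ever
removed.

An automaton is \emph{produced by completion} if it is obtained from such an
initial automaton by solving finitely many critical pairs, in any order. It is
\emph{complete} if, moreover, all its critical pairs are solved. The following
theorem contains Theorem~1 of~\cite{BG10}, which is stated for complete automata.

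\begin{theorem}[Correctness]\label{thm:correct}
  Let $\R$ be any TRS, $A$ an automaton produced by completion, and $q' \rw q$
  an $\varepsilon$-transition of $A$. If $u$ is a canonical term of $q$, then
  $q'$ has a unique canonical term $v$, and $u \arw v$.
\end{theorem}

In the proof, canonical terms always refer to $A$, never to an earlier
automaton. Let $f(q_1,\dots,q_n) \rw q$ be in $\Delta$. By
Property~\ref{prop:unique}, the canonical terms of $q$ are exactly the terms
$f(t_1,\dots,t_n)$ where each $t_i$ is a canonical term of $q_i$. By induction
on terms, a state has therefore at most one canonical term.

\begin{definition}[Value]
  The \emph{value} $\val{c}$ of a configuration $c$ is the ground term obtained
  by replacing each state of $c$ by its canonical term. It is undefined if one
  of these states has no canonical term.
\end{definition}

By the above description of canonical terms, the two sides of a normalized
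transition have the same value, or both have none. Hence
\begin{equation}\label{eq:val}
  c \rw^*_\Delta d \quad\text{implies}\quad \val{c} = \val{d},
  \text{ each side being defined if the other is.}
\end{equation}
Call an $\varepsilon$-transition $q' \rw q$ \emph{sound} if, whenever $\val{q}$
is defined, $\val{q'}$ is defined and $\val{q} \arw \val{q'}$. The theorem says
that all the $\varepsilon$-transitions of $A$ are sound.

\begin{lemma}[Reading a run backwards]\label{lem:back}
  Assume that $c \dir q$ by a run whose $\varepsilon$-transitions are sound, and
  that $\val{q}$ is defined. Then $\val{c}$ is defined and $\val{q} \inn \val{c}$.
\end{lemma}

\begin{proof}
  Start from $q$ and undo the steps of the run one by one. Undoing a normalized
  transition leaves the value unchanged, by~\eqref{eq:val}. Undoing an
  $\varepsilon$-transition $s' \rw s$ replaces $s$ by $s'$ at some position $p$,
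  and $p \neq \lambda$ because the run is direct. By soundness the value remains
  defined, and its subterm $\val{s}$ at position $p$ is rewritten by $\R$ into
  $\val{s'}$. All these rewriting steps are below the top.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
  We use induction on the order in which the $\varepsilon$-transitions were
  added. The transition $q' \rw q$ was added for a critical pair
  $(l \rw r, \sigma, q)$. Thus $r\sigma \rw^*_\Delta q'$, and $l\sigma \dir q$ by
  a run whose $\varepsilon$-transitions are older, hence sound. Assume that
  $\val{q}$ is defined. By Lemma~\ref{lem:back}, $\val{l\sigma}$ is defined, so
  $\theta(x) = \val{\sigma(x)}$ is defined for all
  $x \in \var(l) \supseteq \var(r)$. Lemma~\ref{lem:back} and~\eqref{eq:val} give
  \[
    \val{q} \;\inn\; \val{l\sigma} = l\theta \;\trw\;
    r\theta = \val{r\sigma} = \val{q'} . \qedhere
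  \]
\end{proof}

The proof uses neither linearity, nor termination of the completion, nor
Property~\ref{prop:det}. Since all the $\varepsilon$-transitions are now known
to be sound, Lemma~\ref{lem:back} applies to every direct run of $A$. In
particular, the last display is valid for every critical pair solved by
$q' \rw q$, and its top step uses the rule of that pair. This covers the variant
of~\cite{BG10} where the top step is restricted to a subset of $\R$.

In the examples, $q_t$ is the state whose canonical term is $t$. The initial
automaton for a finite set $E$ of ground terms has one state $q_t$ for each
subterm $t$ of a term of $E$, and its final states are those of the terms of $E$.

\begin{example}
  Let $\R = \{a \rw b,\ f(b) \rw g(a)\}$ and $E = \{f(a)\}$. Completion first
  adds $b \rw q_b$ and $q_b \rw q_a$. This creates a critical pair for the second
  rule. Here is its run, with the values underneath:
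  \[
    \begin{array}{ccccccc}
      f(b) & \rw_\Delta & f(q_b) & \rw_{\Deps}     & f(q_a) & \rw_\Delta & q_{f(a)} \\[2pt]
      f(b) & =          & f(b)   & \leftarrow_{\R} & f(a)   & =          & f(a).
    \end{array}
  \]
  Reading the second line from right to left, and then applying
  $f(b) \rw g(a)$, gives $f(a) \arw g(a)$. This justifies the new transition
  $q_{g(a)} \rw q_{f(a)}$.
\end{example}

\section{From Rewriting to $\varepsilon$-transitions}
\label{sec:complete}

Theorem~2 of~\cite{BG10} claims the following converse for complete automata:
\begin{quote}
  (C) \ if $u$ and $v$ are canonical terms of $q$ and $q'$, and $u \arw v$, then
  $q' \rw q \in \Deps$.
\end{quote}
This statement is false.

\begin{example}\label{ex:counter}
  Let $\R = \{a \rw b,\ f(x) \rw g(x)\}$ and $E = \{f(h(a)),\ g(h(b))\}$. There
  are two critical pairs, one at $q_a$, and one at $q_{f(h(a))}$ with
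  $\sigma(x) = q_{h(a)}$. Solving them adds
  \[
    q_b \rw q_a, \qquad g(q_{h(a)}) \rw q_{g(h(a))}, \qquad
    q_{g(h(a))} \rw q_{f(h(a))} .
  \]
  The only transition for $f$ has left-hand side $f(q_{h(a)})$, and no
  $\varepsilon$-transition enters $q_{h(a)}$. So no other critical pair appears,
  and the automaton is complete. We have
  $f(h(a)) \inn f(h(b)) \trw g(h(b))$, and both ends of this sequence are
  canonical terms. Yet no $\varepsilon$-transition leaves $q_{g(h(b))}$.
\end{example}

The argument of~\cite{BG10} uses Property~\ref{prop:det} to identify the state of
$v$ with that of $r\sigma$. However, the run from $v$ to $r\sigma$ may need
$\varepsilon$-transitions, about which this property says nothing. Here, the run
from $g(h(b))$ to $g(q_{h(a)})$ needs $q_b \rw q_a$. We prove the following
replacement for~(C).

\begin{theorem}[Completeness]\label{thm:complete}
  Let $\R$ be left-linear, $A$ complete, and $u$ the canonical term of $q$.
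  \begin{enumerate}
  \item If $u \arw v$, then there is an $\varepsilon$-transition $s \rw q$ such
    that $\val{s} \inn v$.
  \item If, moreover, the rule applied at the top has a ground right-hand side,
    then $s$ can be chosen with $\val{s} = v$. Thus \textup{(C)} holds when all
    the right-hand sides of $\R$ are ground.
  \item Let $v$ be the canonical term of $q'$. Then $u \arw v$ if and only if
    there are $l \rw r \in \R$ and $\tau : \var(l) \rw Q$ such that
    $\val{l\tau}$ is defined, $\val{l\tau} \dir q$ and $r\tau \rw^*_\Delta q'$.
  \end{enumerate}
\end{theorem}

The proof adapts the usual closure argument for left-linear TRSs~\cite{FGV04} to
direct runs. Let $t$ be a ground term with $t \dir q$, and let $p \neq \lambda$
be a position of $t$. No step above $p$ can take place before the top symbol of
$t|_p$ has been consumed, and steps at disjoint positions commute. We can
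therefore \emph{cut} the run just after the step that consumes this symbol, and
obtain a state $s$ with $t|_p \dir s$ and $t[s]_p \dir q$. In the same way, a run
can be cut at several pairwise disjoint positions.

\begin{lemma}\label{lem:closure}
  Let $\R$ be left-linear and $A$ complete.
  \begin{enumerate}
  \item[(a)] Let $l \rw r \in \R$, and let $\theta$ be a ground substitution with
    $l\theta \dir q$. There are $\sigma : \var(l) \rw Q$ and
    $s \rw q \in \Deps$ such that $\theta(x) \dir \sigma(x)$ for all
    $x \in \var(l)$, $l\sigma \dir q$, $r\sigma \rw^*_\Delta s$ and
    $r\theta \dir s$.
  \item[(b)] If $t$ is a ground term, $t \dir q$ and $t \inn t'$, then $t' \dir q$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Cut the run at the variable positions of $l$. Each variable occurs once, so
  this defines $\sigma$ with $\theta(x) \dir \sigma(x)$ and $l\sigma \dir q$. This
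  critical pair is solved, which gives $s$. If $r$ is a variable, then
  $r\theta \dir r\sigma = s$. Otherwise the run
  $r\theta \rw^*_A r\sigma \rw^*_\Delta s$ ends with a normalized transition, so
  it is direct.

  (b) It is enough to consider one step, with $t|_p = l\theta$,
  $t' = t[r\theta]_p$ and $p \neq \lambda$. Cutting at $p$ gives $l\theta \dir s$
  and $t[s]_p \dir q$ for some state $s$. By~(a), $r\theta \rw^*_A s$. Hence
  $t' \rw^*_A t[s]_p \dir q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
  Assume that $u \inn l\theta \trw r\theta = v$, with $l \rw r \in \R$. Since
  $u \dir q$, Lemma~\ref{lem:closure}(b) gives $l\theta \dir q$. Take $\sigma$ and
  $s \rw q$ as in Lemma~\ref{lem:closure}(a).

  1. The value $\val{s}$ is defined by Theorem~\ref{thm:correct}, and $v \dir s$.
  Lemma~\ref{lem:back} gives $\val{s} \inn v$.

  2. If $r$ is ground, then $v = r\sigma \rw^*_\Delta s$. By
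  Property~\ref{prop:det}, $v$ is a canonical term of no other state.

  3. For $x \in \var(r)$, the term $\theta(x)$ is a subterm of the canonical term
  $v$. So it is the canonical term of a state $\tau(x)$, which is unique by
  Property~\ref{prop:det}, and we have $r\tau \rw^*_\Delta q'$. For the other
  variables of $l$, put $\tau(x) = \sigma(x)$. This state has a value, by
  Lemma~\ref{lem:back} applied to $l\sigma \dir q$. In both cases
  $\val{\tau(x)} \rw^*_A \sigma(x)$, hence $\val{l\tau} \rw^*_A l\sigma \dir q$.
  Conversely, given a rule and a substitution $\tau$ as in the statement,
  Lemma~\ref{lem:back} and~\eqref{eq:val} give
  $u \inn \val{l\tau} \trw \val{r\tau} = v$.
\end{proof}

The condition in item~3 is decidable, as there are finitely many rules and
substitutions $\tau$. Adding $q' \rw q$ for all the pairs of states that satisfy
it changes no canonical term. So, for a left-linear TRS and a complete automaton,
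this final pass yields an automaton for which both the conclusion of
Theorem~\ref{thm:correct} and~(C) hold. Left-linearity cannot be dropped from
Theorem~\ref{thm:complete}, even with ground right-hand sides.

\begin{example}
  Let $\R = \{a \rw b,\ f(x,x) \rw b\}$, $u = f(g(a,b),g(b,a))$ and
  $E = \{u, b\}$. Completion only adds $q_b \rw q_a$, since no state rewrites to
  both $q_{g(a,b)}$ and $q_{g(b,a)}$. We have
  $u \inn f(g(b,b),g(b,b)) \trw b$, but no $\varepsilon$-transition enters $q_u$.
\end{example}

\section{From $\varepsilon$-transitions to Kripke Paths}
\label{sec:kripke}

The Kripke structure of~\cite{BG10} has an edge from $q$ to $q'$ for each
$\varepsilon$-transition $q' \rw q$, and labels each state with its canonical
term. Loops are then added on the states that have no successor. These loops do
not stand for rewriting, and the paths below, finite or infinite, do not use them.

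\begin{corollary}
  Let $A$ be produced by completion, and let $q_0$ have a canonical term $u_0$.
  \begin{enumerate}
  \item For every path $q_0 q_1 q_2 \dots$, all the $\val{q_i}$ are defined and
    $\val{q_0} \arw \val{q_1} \arw \val{q_2} \cdots$.
  \item If $\R$ is left-linear and $A$ is complete, then for every sequence
    $u_0 \arw u_1 \arw u_2 \cdots$ there is a path $q_0 q_1 q_2 \dots$ with
    $\val{q_i} \inn u_i$ for all $i$. If all the right-hand sides are also ground,
    the path can be chosen with $\val{q_i} = u_i$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  The first item is Theorem~\ref{thm:correct} applied to each edge in turn. For
  the second, $\val{q_i} \inn u_i \arw u_{i+1}$ implies $\val{q_i} \arw u_{i+1}$,
  and Theorem~\ref{thm:complete} provides $q_{i+1}$.
\end{proof}

The gap between $\val{q_i}$ and $u_i$ can be observed by a temporal formula. In
the structure of Example~\ref{ex:counter}, the only successor of $q_{f(h(a))}$ is
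$q_{g(h(a))}$. So the formula
$\mathbf G(\{f(h(a))\} \Longrightarrow \mathbf X \{g(h(a))\})$ holds there,
although $f(h(a)) \arw g(h(b))$.

\section{Conclusion, Discussion}

The correctness theorem of Boyer and Genet follows from reading backwards the
run that creates each $\varepsilon$-transition. Normalization matters only
because it leads $r\sigma$ to a state and gives every new transition a new
target. Their completeness theorem is false as stated. For left-linear TRSs and
complete automata, Theorem~\ref{thm:complete} describes what remains true and how
to recover the missing transitions. We do not know of an earlier correction of
this statement, but we have not been able to consult Boyer's
thesis~\cite{Boyer10}.

Like~\cite{BG10}, this paper is limited to exact completion. With approximation
equations, as in~\cite{GR10,GS17}, a state may stand for several terms, and
precision is stated for rewriting modulo the equations. Our proof depends on the
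uniqueness of canonical terms, and we make no claim about that setting.

\begin{thebibliography}{99}

\bibitem{BN98} F.~Baader \& T.~Nipkow (1998): \emph{Term Rewriting and All
    That}. Cambridge University Press.

\bibitem{BTV03} L.~Bachmair, A.~Tiwari \& L.~Vigneron (2003): \emph{Abstract
    Congruence Closure}. Journal of Automated Reasoning 31, pp.~129--168.

\bibitem{BEM97} A.~Bouajjani, J.~Esparza \& O.~Maler (1997): \emph{Reachability
    Analysis of Pushdown Automata: Application to Model-Checking}. In: CONCUR,
  LNCS 1243, pp.~135--150.

\bibitem{Boyer10} B.~Boyer (2010): \emph{R\'e\'ecriture d'automates certifi\'ee
    pour la v\'erification de mod\`eles}. PhD thesis, Universit\'e de Rennes~1.

\bibitem{BG10} B.~Boyer \& T.~Genet (2010): \emph{Verifying Temporal Regular
    Properties of Abstractions of Term Rewriting Systems}. arXiv:1003.4803.

\bibitem{TATA} H.~Comon, M.~Dauchet, R.~Gilleron, F.~Jacquemard, D.~Lugiez,
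  C.~L\"oding, S.~Tison \& M.~Tommasi (2008): \emph{Tree Automata Techniques and
    Applications}.

\bibitem{FGV04} G.~Feuillade, T.~Genet \& V.~Viet Triem Tong (2004):
  \emph{Reachability Analysis over Term Rewriting Systems}. Journal of Automated
  Reasoning 33(3--4), pp.~341--383.

\bibitem{Genet98} T.~Genet (1998): \emph{Decidable Approximations of Sets of
    Descendants and Sets of Normal Forms}. In: RTA, LNCS 1379, pp.~151--165.

\bibitem{Genet14} T.~Genet (2014): \emph{Towards Static Analysis of Functional
    Programs using Tree Automata Completion}. arXiv:1410.2901.

\bibitem{GR10} T.~Genet \& V.~Rusu (2010): \emph{Equational Approximations for
    Tree Automata Completion}. Journal of Symbolic Computation 45(5),
  pp.~574--597.

\bibitem{GS17} T.~Genet \& Y.~Salmon (2017): \emph{Reachability Analysis of
    Innermost Rewriting}. Logical Methods in Computer Science 13(1:12),
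  pp.~1--35.

\bibitem{Tiwari01} A.~Tiwari (2001): \emph{Rewrite Closures for Ground and
    Cancellative AC Theories}. In: FSTTCS, LNCS 2245.

\end{thebibliography}

\end{document}
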